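# Iteration growth in ADMM-based distributed model predictive control with local stopping criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bestler and Graichen stop the alternating direction method of multipliers (ADMM) in distributed model predictive control (DMPC) once each agent's residual is small relative to its own state. They state that the number of iterations per sampling step then remains bounded. This paper disproves that statement and shows that enlarging the local reference does not repair it. For every radius $r$, linear-quadratic networks satisfying their assumptions are constructed on which the iteration number grows at least linearly in time. This holds for every criterion that bounds each residual by a sufficiently small multiple of the states, iterates or optimal variables within distance $r$. On strongly connected variants with $N$ agents, every sufficiently late step needs at least $N$ iterations. For the original criterion with a small tolerance, at least linear growth is also proved on their Van der Pol benchmark, for an open set of initial states. Conversely, if ADMM is a contraction and the sampling is fast, the original criterion needs $O(k\ln k)$ iterations in step $k$ for almost every initial state.

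## 1 Introduction

In cooperative DMPC, the agents solve a common optimal control problem (OCP) by an iterative method such as ADMM [2]. Each iteration requires communication and has to fit into the sampling interval. The method must therefore be stopped early without losing stability.

One approach fixes the iteration number in advance. Sufficient budgets are known for linear systems [7, 9], and local stability is known for decentralized real-time iterations for nonlinear systems [8]. Another approach decides online, using conditions derived from the decrease of a value function [3, 4] or an absolute tolerance on the residuals [5].

Bestler and Graichen [1] proposed a particularly simple online test for continuous-time nonlinear systems. Agent $i$ compares its ADMM residual with $d\,|\underline x_{k,i}|$, where $\underline x_{k,i}$ is its current state and $d$ is a tolerance. Assuming linear convergence of ADMM, they show exponential stability for small $d$. Their Corollary 1, highlighted in their abstract, adds that the iteration number $q_k$ is bounded over all steps $k$. Their simulations suggest that $q_k$ settles at a value almost independent of the network size $N$. The stability argument was later carried over to a sensitivity-based method [6]. To my knowledge, no lower bounds on $q_k$ are known for such criteria.

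The induction behind Corollary 1 of [1] bounds the residual by the *global* state norm, whereas the criterion uses the *local* norms. This obviously matters if an agent's state happens to vanish. One might expect the difficulty to be exceptional, or to disappear once the threshold includes neighboring states, recent states or the size of the iterates, as in the usual relative test [2, Section 3.3.1]. This paper shows that both expectations are wrong.

- For every radius $r$ there are networks on which all relative criteria of that radius with a small tolerance need $\Omega(k)$ iterations in step $k$. On strongly connected variants they need $\Omega(\min\{k,N\})$. The coefficients may range over intervals, and the initial states may fill all but a prescribed fraction of the unit cube (Theorem 1).
- Under a contraction assumption and fast sampling, the criterion of [1] needs only $O(k\ln k)$ iterations for almost every initial state (Theorem 2). In that setting, linear growth is the worst almost-sure behavior up to a logarithm.
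- The criterion of [1] with a small tolerance needs $\Omega(k)$ iterations on the Van der Pol system used there to confirm boundedness, for an open set of initial states near the origin (Theorem 3).

The stability conclusions of [1] are not contradicted, as long as the algorithm stops.

Section 2 recalls the scheme and defines local criteria. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats the Van der Pol system, and Section 6 concludes.

The Euclidean norm is $|\cdot|$. For trajectories, $\|p_i\|=\sup_{\tau\in[0,T]}|p_i(\tau)|$. For quantities stacked over the agents, $\|p\|=\max_i\|p_i\|$ and $\|\underline x\|=\max_i|\underline x_i|$. Plant variables are underlined.

## 2 System description and ADMM scheme

### 2.1 Problem formulation

The agents are the nodes of a directed graph, with dynamics
$$\dot{\underline x}_i=f_i\big(\underline x_i,\underline u_i,[\underline x_j]_{j\in\mathcal N_{i\leftarrow}}\big).$$
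The set $\mathcal N_{i\leftarrow}$ contains the senders of agent $i$. The set $\mathcal N_{j\to}$ contains the receivers of agent $j$, and $\nu_j=|\mathcal N_{j\to}|$. The distance $\operatorname{dist}(i,j)$ ignores edge directions.

At time $t_k=k\Delta t$, the OCP minimizes
$$\sum_i\Big(V_i(x_i(T))+\int_0^T l_i(x_i,u_i)\,d\tau\Big)$$
subject to the dynamics, $x(0)=\underline x_k:=\underline x(t_k)$ and $u_i\in U_i$, where $0<\Delta t\le T$.

### 2.2 Distributed solution by ADMM

Agent $i$ replaces the states of its senders by free copies $v_{ji}$. It holds a coordination variable and multipliers, collected in
$$p_i=\big(z_i,\ \mu_{ii},\ [\mu_{ji}]_{j\in\mathcal N_{i\leftarrow}}\big).$$
In one iteration $p\mapsto p^+$, it minimizes its own cost plus
$$\int_0^T\mu_{ii}^\top(z_i-x_i)+\tfrac\rho2|z_i-x_i|^2+\sum_{j\in\mathcal N_{i\leftarrow}}\Big(\mu_{ji}^\top(z_j-v_{ji})+\tfrac\rho2|z_j-v_{ji}|^2\Big)d\tau$$
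over $u_i$ and its copies. Then $z^+$ minimizes the sum of these terms over all agents, and
$$\mu_{jj}^+=\mu_{jj}+\rho(z_j^+-x_j),\qquad \mu_{ji}^+=\mu_{ji}+\rho(z_j^+-v_{ji}).\tag{1}$$

Let $\lambda_i$ be the adjoint state of the local problem. Put $g_{ji}=(\partial f_i/\partial v_{ji})^\top\lambda_i$ and $g_j=\sum_{i\in\mathcal N_{j\to}}g_{ji}$. Stationarity in $v$ and $z$ gives
$$v_{ji}=z_j+\frac{\mu_{ji}-g_{ji}}\rho,\qquad z_j^+=\frac{\nu_jz_j+x_j-(\mu_{jj}+g_j)/\rho}{\nu_j+1},\tag{2}$$
$$\mu_{ji}^+=g_{ji}+\rho(z_j^+-z_j),\qquad \mu_{jj}^++\sum_{i\in\mathcal N_{j\to}}\mu_{ji}^+=0.\tag{3}$$

The iterates of an MPC step are $p^0,p^1,\dots$, and the residual is $\delta^q=p^q-p^{q-1}$. The first step starts from $p^0=0$, and each later step starts from the last iterate of the previous one. The controls of the last iteration $q_k$ are applied on $[t_k,t_{k+1})$. If the algorithm does not stop in some step, set $q_k=\infty$ from that step on.

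The assumptions of [1] are as follows, with $p^*$ the optimal value of $p$.

- **(A1)** The terminal cost is a local control Lyapunov function.
- **(A2)** The optimal cost is $C^2$, and the centralized and local optimal feedback laws are locally Lipschitz.
- **(A3)** The augmented Lagrangian has a saddle point with unique bounded multipliers, and $p^*$ is locally Lipschitz in the state.
- **(A4)** The iterates are bounded.
- **(A5)** The error $\sup_\tau|p^q(\tau)-p^*(\tau)|$ shrinks by a factor $C<1$ in each iteration.
- **(A6)** As a weaker alternative to (A5), this error is at most $C_0C^q$ times its initial value.

### 2.3 Local stopping criteria

The algorithm of [1] stops at the first $q$ with
$$\|\delta_i^q\|\le d\,|\underline x_{k,i}|\quad\text{for all }i.\tag{4}$$
The lower bound covers a much larger class.

**Definition 1.** *A criterion is local with radius $r$ and tolerance $d$ if it stops in iteration $q$ of step $k$ only when, for all $i$,*
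$$\|\delta_i^q\|\le d\max_{\operatorname{dist}(i,j)\le r}\ \max_{\max\{0,k-r\}\le l\le k}\ \max\big\{|\underline x_{l,j}|,\ \|p_j^{q-1}\|,\ \|p_j^q\|,\ \|p_j^*(\underline x_k)\|\big\}.\tag{5}$$

Criterion (4) has radius $0$. The relative test of [2], applied by each agent in the supremum norm with zero absolute tolerance, has radius $1$ after rescaling the tolerance. Indeed, (1) expresses $x_i$ and $v_{ji}$ through the last two iterates.

## 3 Lower bounds on the iteration number

### 3.1 Preliminaries

Fix $r\ge0$, put $m=r+1$, and let $L\ge r+2$. The *closed network* consists of two loops through agent $0$:
$$0\to s\to\alpha_1\to\dots\to\alpha_L\to0,$$
$$0\to1\to\dots\to m\to\{h_1,h_2,h_3\}\to\beta_1\to\dots\to\beta_L\to0 .$$
Each $h_l$ receives from $m$ and sends to $\beta_1$. The network is strongly connected and has $N=2L+r+6\le5L$ agents, each with at most four neighbors. The *open network* is obtained by deleting the two edges into agent $0$. In both networks, $\nu_m=3$, $\nu_0=2$, and $\nu_j\le1$ otherwise.

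The agents are scalar, with
$$\dot x_i=-a_ix_i+\sum_{j\in\mathcal N_{i\leftarrow}}A_{ij}x_j+b_iu_i,\qquad l_i=\tfrac12(x_i^2+u_i^2),\qquad V_i=\tfrac12x_i^2,\qquad U_i=[-1,1].$$
Agent $s$ is slow and actuated: $a_s=1$ and $b_s=\kappa$. All others have arbitrary $a_i\in[2,3]$ and $b_i=0$. The gains are $A_{ij}=\kappa\gamma_{ij}$ with arbitrary $\gamma_{ij}\in[\frac12,1]$. For a given $\theta\in(0,\frac12]$, the initial state satisfies
$$0<\|\underline x_0\|\le1,\qquad|\underline x_{0,s}|\ge\theta\|\underline x_0\|.\tag{6}$$
These states fill at least the fraction $1-\theta$ of the unit cube and include arbitrarily small ones.

The mechanism is easiest to see in the open network. Agent $0$ has no effective input, so the optimal solution near agent $m$ does not depend on $\underline x_s$. The ADMM iterates do. By (2), the adjoint state of $s$ moves $z_0$, which agent $1$ takes for the state of agent $0$. The residual thus reaches agent $m$, where every admissible reference quantity is tiny.

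In this section, $K$ denotes positive constants that depend only on $T,\Delta t,\rho,r,\theta$ and may change from line to line. The gain $\kappa>0$ is sufficiently small in terms of the same data. In particular, $\kappa\le1/12$.

Let $M_0$ be the map $p\mapsto p^+$ obtained from (1)–(3) with $x=0$ and $g=0$. It acts pointwise in $\tau$ and separately on the variables attached to each $z_j$. It reads only $(z_j,\mu_{jj}/\rho)$, on which it is
$$\frac1{\nu+1}\begin{bmatrix}\nu&-1\\ \nu&\nu\end{bmatrix},\qquad\text{with eigenvalues }\ \frac{\nu\pm\mathrm i\sqrt\nu}{\nu+1},\qquad\nu=\nu_j.\tag{7}$$
Its remaining eigenvalues are zero. For $\nu\ge1$, this block is the familiar Douglas–Rachford iteration for two lines, cf. [10].

**Lemma 1.** *For $\|\underline x_0\|\le1$ and any stopping rule, the iteration has the form $p^q=Mp^{q-1}+S\underline x_k$, with*
$$\|M-M_0\|\le K\kappa,\quad\|S\|\le K,\quad\|M^q\|\le K\,0.9^q,\quad\|\lambda^q\|\le K(\|p^{q-1}\|+\|\underline x_k\|).$$
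*Both networks satisfy (A1)–(A4) and (A6) on the Euclidean unit ball, with constants independent of $N$. For $\rho=\frac12$ they also satisfy (A5).*

**Proof.** See Appendix A.1. ∎

Since $p^*=(I-M)^{-1}S\underline x_k$ and $\delta^q=(M-I)(p^{q-1}-p^*)$, Lemma 1 gives
$$\|p^*\|\le K\|\underline x_k\|,\qquad\|p^{q-1}-p^*\|+\|p^q-p^*\|\le K\|\delta^q\|.\tag{8}$$

The next lemma shows that the slowest part of the iteration is visible at agent $m$ and is excited by agent $s$. Write $Hp=(z_m,\mu_{mm})$, and let $e_s$ be the unit state vector of agent $s$.

**Lemma 2.** *There is a projection $\Pi$ that commutes with $M$, has $\|\Pi\|\le K$, and satisfies:*

*(a) $\|M^q(I-\Pi)\|\le K\,0.83^q$ and $\|M^q\Pi p\|\ge K^{-1}0.85^q\|\Pi p\|$;*

*(b) $\|\Pi p\|\le K\|H\Pi p\|$;*

*(c) $\|\Pi Se_s\|\ge K^{-1}\kappa^{m+1}$, and $\|\Pi S\xi\|\le K\kappa^{m+1}\|\xi\|$ for every state $\xi$ supported on $\alpha_1,\dots,\alpha_L$.*

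**Proof.** The nonzero eigenvalues of $M_0$ have moduli $\sqrt{1/2}$, $\sqrt{2/3}<0.82$ and $\sqrt{3/4}>0.866$. The last value belongs only to the pair $\zeta_\pm=(3\pm\mathrm i\sqrt3)/4$ of agent $m$.

Let $\Gamma_\pm$ be the circles of radius $0.01$ about $\zeta_\pm$. By a Neumann series, $\|(\zeta-M)^{-1}\|\le K$ on and outside $\Gamma_\pm$ and the circle $|\zeta|=0.83$. Define the Riesz projections [11]
$$\Pi_\pm=\frac1{2\pi\mathrm i}\oint_{\Gamma_\pm}(\zeta-M)^{-1}d\zeta,\qquad\Pi=\Pi_++\Pi_-.$$
Integrating $\zeta^q(\zeta-M)^{-1}$ over $|\zeta|=0.83$, and $\zeta^{-q}(\zeta-M)^{-1}$ over $\Gamma_\pm$, gives (a).

The corresponding projection $\Pi_0$ of $M_0$ reads only $Hp$, and $\|\Pi-\Pi_0\|\le K\kappa$. Thus $\|\Pi p\|\le K\|H\Pi p\|+K\kappa\|\Pi p\|$, which gives (b).

For (c), let $\zeta\in\Gamma_\pm$ and $(z,\mu)=\zeta(\zeta-M)^{-1}S\xi$. One iteration at the state $\xi$ maps $(z,\mu)/\zeta$ to $(z,\mu)$. With $\eta=1-1/\zeta$ and $g_{ji}=A_{ij}\lambda_i$, equations (1) and (3) give
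$$\mu_{jj}=-g_j-\nu_j\rho\eta z_j,\qquad z_j=\frac{x_j-\eta g_j/\rho}{1+\nu_j\eta^2},\qquad v_{ji}=(1-\eta^2)z_j-\frac\eta\rho g_{ji}.$$
The local optimality conditions become
$$\dot x_i=-a_ix_i+\sum_jA_{ij}v_{ji}-b_i^2\lambda_i,\qquad x_i(0)=\xi_i,$$
$$-\dot\lambda_i=-a_i\lambda_i+x_i+g_i+(\nu_i+1)\rho\eta z_i,\qquad\lambda_i(T)=x_i(T).$$

By Appendix A.1, the solution is analytic in $\kappa$ and bounded by $K\|\xi\|$ on a complex disc independent of $L$ and $\zeta$. Taylor remainders are therefore uniform. At $\kappa=0$, each agent's equations are uniquely solvable on their own. Different agents interact only through factors $A_{ij}=O(\kappa)$. Comparing powers of $\kappa$ shows that $(x_i,\lambda_i,z_i)$ vanishes to order at least $\operatorname{dist}(i,\operatorname{supp}\xi)$.

All $\alpha_l$ have distance at least $m+1$ from agent $m$. For $\xi$ supported there, $(z_m,\mu_{mm})$ is bounded by $K\kappa^{m+1}\|\xi\|$. Contour integration and (b) give the second claim.

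Now let $\xi=e_s$, and let $\bar\lambda$ be $\lambda_s$ at $\kappa=0$. It is analytic in $\zeta$ inside $\Gamma_+$, and $\bar\lambda(T)=e^{-T}$. Put $(G_j\varphi)(\tau)=\int_0^\tau e^{-a_j(\tau-t)}\varphi(t)\,dt$. The predicted state of agent $0$ is $O(\kappa^2)$. Hence, for $1\le j\le m$,
$$z_0=-\frac{\eta A_{s0}\bar\lambda}{\rho(1+2\eta^2)}+O(\kappa^2),\qquad z_j=\frac{(1-\eta^2)A_{j,j-1}}{1+\nu_j\eta^2}\,G_jz_{j-1}+O(\kappa^{j+2}).$$
It follows that
$$z_m=-\kappa^{m+1}\,\frac{\gamma_{s0}\prod_{j=1}^m\gamma_{j,j-1}\ \eta(1-\eta^2)^m}{\rho(1+2\eta^2)(1+\eta^2)^{m-1}(1+3\eta^2)}\;G_m\cdots G_1\bar\lambda+O(\kappa^{m+2}).$$

Inside $\Gamma_+$, the leading term has one simple pole, at $\zeta_+$, where $\eta=\mathrm i/\sqrt3$. Its residue is nonzero because each $G_j$ is injective. The residue depends continuously on finitely many coefficients in a compact set, so its norm is at least $K^{-1}\kappa^{m+1}$. Integrating $z_m/\zeta$ gives $\|\Pi_+Se_s\|\ge K^{-1}\kappa^{m+1}$ for small $\kappa$. Since $\Pi_+=\Pi_+\Pi$, the first claim follows. ∎

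It remains to describe the closed loop. Let $D_i\in\mathbb N_0\cup\{\infty\}$ be the directed distance from $s$ to $i$. Put $\varepsilon_k=e^{-t_k/2}$ for the open network and $\varepsilon_k=\max\{e^{-t_k/2},e^{-L}\}$ for the closed one.

**Lemma 3.** *Suppose that (6) holds and that the criterion is local with radius $r$ and sufficiently small tolerance $d$. As long as the algorithm stops,*
$$\|\delta^{q_k}\|\le Kd\|\underline x_k\|,\tag{9}$$
$$-\tfrac54\le\dot{\underline x}_s/\underline x_s\le-\tfrac34,\qquad|\underline x_i(t)|\le\big(\theta^{-1}e^{-t/2}+(4\kappa)^{D_i}\big)|\underline x_s(t)|,\tag{10}$$
$$\|p_j^*(\underline x_k)\|\le K\varepsilon_k\|\underline x_k\|\quad\text{if }\operatorname{dist}(j,m)\le r.\tag{11}$$

**Proof.** Assume inductively that (10) and $\|\underline x\|\le|\underline x_s|/\theta$ hold up to $t_k$. The states of the last $r$ steps are then bounded by $K\|\underline x_k\|$. By (5) and (8),
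$$\|\delta^{q_k}\|\le Kd\,(\|\underline x_k\|+\|\delta^{q_k}\|),$$
which gives (9). By Lemma 1, both the applied control and the optimal control are bounded by $K\kappa|\underline x_{k,s}|$.

Continue the trajectory from $t_k$ with either control for a time at most $T$, and put $y_i=x_i/x_s$. While all $|y_i|\le1/\theta$ and $|x_s|\ge e^{-2T}|\underline x_{k,s}|$, we have $|\dot x_s/x_s+1|\le K\kappa\le\frac14$. Therefore
$$\tfrac{d}{dt}|y_i|\le-\tfrac34|y_i|+\kappa\sum_{j\in\mathcal N_{i\leftarrow}}|y_j|,\qquad i\ne s.$$
These two inequalities prevent either condition from failing. Each agent has at most three senders, and each sender $j$ of $i$ has $D_j\ge D_i-1$. Hence $\theta^{-1}e^{-t/2}+(4\kappa)^{D_i}$ is a supersolution. This proves (10), both for the plant and for the optimal prediction.

Let $R$ be the second loop without agent $0$. For $i\in R$ we have $D_i>L$, and $D_i=\infty$ in the open network. Thus $\|x_i^*\|\le K\varepsilon_k\|\underline x_k\|$. The optimal adjoint equation $-\dot\lambda_i^*=-a_i\lambda_i^*+x_i^*+g_i^*$ gives
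$$\|\lambda_i^*\|\le\|x_i^*\|+2\kappa\max_{j\in\mathcal N_{i\to}}\|\lambda_j^*\|,\qquad i\in R.$$
A directed path starting in $R$ within distance $r+1$ of agent $m$ needs at least $L-r$ edges to leave $R$. In the open network it never leaves. Iterating the inequality and using $\|\lambda^*\|\le K\|\underline x_k\|$ yields $\|\lambda_i^*\|\le K\varepsilon_k\|\underline x_k\|$ for these agents.

All agents within distance $r$ of $m$ lie in $R$, as do their receivers. Now (11) follows from $z^*=x^*$ and (3). ∎

### 3.2 Growth in time and network size

**Theorem 1.** *Given $T,\Delta t,\rho,r,\theta$, there are $\kappa,d_0,K_1>0$ and $k_0\in\mathbb N$, independent of $L$, $a_i$ and $\gamma_{ij}$, such that the following holds for $d\le d_0$ and every initial state satisfying (6).*

*(i) For every local criterion with radius $r$ and tolerance $d$, and all $k\ge k_0$,*
$$q_k\ge3t_k\quad\text{(open network)},\qquad q_k\ge\min\{3t_k,N\}\quad\text{(closed network)}.$$

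*(ii) Criterion (4) attains these orders. If the entries of $\underline x_0$ are positive and within a factor $2$ of each other, then $q_k\le K_1(\ln\frac1d+t_k)$ on the open network and $q_k\le K_1(\ln\frac1d+\min\{t_k,N\})$ on the closed one.*

*(iii) The global criterion $\|\delta^q\|\le d\|\underline x_k\|$ gives $q_k\le K_1\ln\frac1d$ for all $k$ and $N$.*

**Proof.** Let $\delta^-$ be the last residual of step $k-1$. The warm start gives
$$\delta^1=M\delta^-+S(\underline x_k-\underline x_{k-1}),\qquad\delta^q=M^{q-1}\delta^1.\tag{12}$$
For $k=0$, $\delta^1=S\underline x_0$. By Lemma 3, $\|\delta^1\|\le K\|\underline x_k\|$ in every step.

(i) By (10), the components of $(\underline x_k-\underline x_{k-1})/\|\underline x_k\|$ have modulus

- at least $K^{-1}$ at agent $s$,
- at most $K(\kappa+e^{-t_k/2})$ at the agents $\alpha_l$,
- at most $K(\kappa^{m+2}+e^{-t_k/2})$ elsewhere, because $D_i\ge L+1\ge m+2$ there.

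Lemma 2(c), (9) and (12) give
$$\|\Pi\delta^1\|\ge\big(K^{-1}\kappa^{m+1}-K\kappa^{m+2}-Ke^{-t_k/2}-Kd\big)\|\underline x_k\|.$$
Fix $\kappa$ so that the second term is at most half the first. From now on, $K$ may depend on $\kappa$. For large $k_0$ and small $d_0$, we obtain $\|\Pi\delta^1\|\ge K^{-1}\|\underline x_k\|$ for $k\ge k_0$. Lemma 2(a) then yields
$$\|\Pi\delta^q\|\ge K^{-1}0.85^q\|\underline x_k\|,\qquad\|(I-\Pi)\delta^q\|\le K\,0.83^q\|\underline x_k\|.\tag{13}$$

Let $q=q_k<\infty$. By (9) and (13), $0.85^q\le Kd$. Reducing $d_0$ therefore makes $q$ large and the ratio $\|(I-\Pi)\delta^q\|/\|\Pi\delta^q\|$ as small as desired. Lemma 2(b) then shows that agent $m$ sees a fixed fraction of the entire residual:
$$\|\delta^q\|\le K\|H\delta^q\|\le K\|\delta_m^q\|.$$

Apply (5) at agent $m$. By (10) and (11), the states and optimal variables appearing there are at most $K\varepsilon_k\|\underline x_k\|$. By (8), the iterates differ from the optimal variables by at most $K\|\delta^q\|$. Thus
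$$\|\delta^q\|\le Kd\,\big(\varepsilon_k\|\underline x_k\|+\|\delta^q\|\big).$$
For small $d_0$, this and (13) give $0.85^q\le Kd\,\varepsilon_k\le\varepsilon_k$. The claim follows from $\ln(1/0.85)<\frac16$ and $N\le5L$.

(ii) The ratios $y_i=\underline x_i/\underline x_s$ remain positive and satisfy
$$\dot y_i\ge-\tfrac94y_i+\tfrac\kappa2\sum_{j\in\mathcal N_{i\leftarrow}}y_j,\qquad i\neq s.$$
Hence $y_i(t)\ge\frac12e^{-9t/4}$. Integration over successive unit intervals along a shortest directed path also gives $y_i(t)\ge(\kappa/6)^{D_i}$ for $t\ge D_i$. In the closed network, $D_i\le N$. The claim follows by comparing these bounds with
$$\|\delta^q\|\le K\,0.9^q\|\underline x_k\|.\tag{14}$$

(iii) The global criterion implies (9), which is all that the proof of (10) requires. Hence (14) holds again. ∎

By (10), the state decays exponentially in all three cases, as long as the algorithm stops. The additional iterations in (i) are thus not needed for stability. For $r=0$ and $\rho=\frac12$, the open network satisfies all assumptions of Corollary 1 in [1]. For the initial states in (ii), every $q_k$ is finite and $q_k=\Theta(k)$, which disproves that corollary.

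## 4 Upper bound for almost every initial state

Criterion (4) can fail to stop when an agent's state vanishes, so a general upper bound must exclude some initial states. This section returns to nonlinear systems, with total state dimension $n$, and shows that excluding a null set suffices.

**Assumption 1.** *For the initial states considered, the plant states and iterates remain in fixed bounded sets. On these sets the plant dynamics are Lipschitz in state and control with constant $L_0$. For some $C\in(0,1)$ and a norm $\|\cdot\|_*$ equivalent to $\|\cdot\|$, one iteration satisfies*
$$\|p^+-\tilde p^+\|_*\le C\|p-\tilde p\|_*+L_0|\underline x-\tilde{\underline x}|,\qquad\sup_\tau|u-\tilde u|\le L_0\big(\|p-\tilde p\|_*+|\underline x-\tilde{\underline x}|\big).$$

This is stronger than (A6). The networks of Section 3 satisfy it with $\|p\|_*=\sup_q0.9^{-q}\|M^qp\|$, and with constants independent of $\Delta t$.

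**Theorem 2.** *Suppose that Assumption 1 holds and that $\Delta t$ is sufficiently small in terms of $C$ and $L_0$. Then, for every $d>0$ and almost every initial state, criterion (4) stops in every step and $q_k=O(k\ln k)$.*

**Proof.** Compare two initial states that produce the same finite numbers $q_0,\dots,q_{k-1}$. Let $\xi_l$ be the Euclidean distance of their states at $t_l$, and put $\Lambda=2L_0/(1-C)$.

Suppose their initial iterates in step $l<k$ differ by at most $\Lambda\xi_l$ in $\|\cdot\|_*$. This holds for $l=0$. All later iterates of that step then differ by at most
$$(C\Lambda+L_0)\xi_l=\tfrac{1+C}2\Lambda\xi_l,$$
and the applied controls differ by at most $L_0(1+\Lambda)\xi_l$. For small $\Delta t$, Gronwall's inequality gives
$$\xi_{l+1}\ge\xi_l-(e^{L_0\Delta t}-1)\big(1+L_0(1+\Lambda)\big)\xi_l\ge\tfrac{1+C}2\xi_l .$$
The hypothesis therefore passes to step $l+1$. On each set of initial states with given $q_0,\dots,q_{k-1}$, the map $\underline x_0\mapsto\underline x_k$ thus has an inverse with Lipschitz constant at most $2^k$.

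Assumption 1 also gives $\|\delta^q\|\le KC^q$. If $q_k>Q$, then $\min_i|\underline x_{k,i}|\le KC^Q/d$. This confines $\underline x_k$ to a set of measure at most $K'C^Q$, where $K'$ is independent of $k$ and $Q$.

Let $Q_k=\lceil B(k+1)\ln(k+2)\rceil$. At most $Q_k^k$ sequences satisfy $q_l\le Q_l$ for all $l<k$. Summing over the first step with $q_k>Q_k$, the initial states that ever violate this bound have outer measure at most
$$K'\sum_{k\ge0}(2^nQ_k)^k\,C^{Q_k}.$$
For large $B$, each summand is at most $C^{Q_k/2}$. The sum therefore tends to zero as $B\to\infty$. ∎

Under Assumption 1 and fast sampling, the worst almost-sure growth for criterion (4) thus lies between $k$ and $k\ln k$. I do not know whether the logarithm can be removed.

## 5 Van der Pol oscillators

The benchmark of [1] is
$$\begin{aligned}
\ddot\phi_1&=0.1(1-5.25\phi_1^2)\dot\phi_1-\phi_1+u_1,\\
\ddot\phi_2&=0.01(1-6070\phi_2^2)\dot\phi_2-4\phi_2+0.057\phi_1\dot\phi_1+0.1(\dot\phi_2-\dot\phi_3)+u_2,\\
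\ddot\phi_3&=0.01(1-192\phi_3^2)\dot\phi_3-4\phi_3+0.057\phi_1\dot\phi_1+0.1(\dot\phi_3-\dot\phi_2)+u_3.
\end{aligned}$$
Here $x_i=(\phi_i,\dot\phi_i)$, $|u_i|\le1$, $l_i=0.2(30|x_i|^2+0.1u_i^2)$, $T=3$ and $\Delta t=0.1$. The terminal costs are $x_i^\top P_ix_i$. Any $P_i\succ0$ with $P_2=P_3$ are allowed below, which includes the choice in [1]. Every agent is actuated, and agent $1$ has two receivers.

**Lemma 4.** *For the linearization at the origin, exact MPC maps $\underline x_1$ and $\underline y=(\underline x_2,\underline x_3)$ over one sampling interval by separate matrices $\Phi_1$ and $\Phi_2$. The matrix $\Phi_1$ has one eigenvalue in $(0.903,0.906)$ and one in $(0.17,0.19)$. The eigenvalues of $\Phi_2$ lie in $(0.17,0.9023)$.*

**Proof.** See Appendix A.2. ∎

Agent $1$ is thus slightly slower than its receivers, and this is enough.

**Theorem 3.** *For every $\rho>0$ there are $d_0,\gamma>0$ and a nonempty open set of initial states, with the origin in its closure, on which criterion (4) with $d\le d_0$ gives $q_k\ge\gamma k$ for all sufficiently large $k$.*

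**Proof.** Assume that all $q_k$ are finite. Constants below are independent of $k$, $q$ and $d$.

*Step 1: ADMM contracts near the origin.* For small $(p,\underline x)$, comparison with $u=v=0$ shows that the minimizing $u$ and $v$ are small in $L^2$. The coupling is at most quadratic in $v$, so $x$ is uniformly small. The optimality conditions then make $\lambda$, $u$ and $v$ uniformly small. By the implicit function theorem, the iteration is a smooth map on continuous trajectories near zero.

Its derivative $M$ with respect to $p$ is the ADMM operator of the linearized, convex problem. The operator $M-M_0$ is compact, since $x$ and $\lambda$ are obtained by integration. Any spectral value of modulus at least one is therefore an eigenvalue.

For the convex problem with $\underline x=0$, the standard Lyapunov inequality [2, Appendix A] applies. After the first iteration, the quantity
$$\rho\sum_j(\nu_j+1)\|z_j\|_{L^2}^2+\rho^{-1}\|\mu\|_{L^2}^2$$
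decreases in each iteration by at least the same expression evaluated at the residual. An eigenvector for such an eigenvalue must thus be a fixed point. It then solves the optimality system for $\underline x=0$, and so vanishes.

Hence $M$ has spectral radius below one, and the iteration contracts near zero in an equivalent norm. In particular, (8) holds. The next state is $\operatorname{diag}(\Phi_1,\Phi_2)\underline x_k+O(d\|\underline x_k\|+\|\underline x_k\|^2)$, so consecutive states have comparable norms. While the state is small, all iterates and local solutions in step $k$ are therefore $O(\|\underline x_k\|)$.

*Step 2: agents 2 and 3 become relatively small.* The coupling from agent $1$ is quadratic, so $g_{12},g_{13}=O(\|\underline x_k\|^2)$. In the last iteration, (1), (3) and the local optimality conditions form the optimality system of the linearized OCP, perturbed by residuals and by terms $O(\|\underline x_k\|^2)$. Its part for agent $1$ involves only $\delta_1$, and its other part involves only $\delta_2$ and $\delta_3$. Both are uniquely solvable linear boundary value problems. Thus (4) gives
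$$\underline x_{k+1,1}=\Phi_1\underline x_{k,1}+O(d|\underline x_{k,1}|+\|\underline x_k\|^2),\qquad\underline y_{k+1}=\Phi_2\underline y_k+O(d|\underline y_k|+\|\underline x_k\|^2).$$

Let $\xi$ and $\xi'$ be the slow and fast eigencoordinates of $\underline x_1$. Choose a norm $|\cdot|_*$ in which $\Phi_2$ has norm below $0.9024$. For small $d_0$ and $\epsilon$, the open set
$$|\xi'|<|\xi|,\qquad|\underline y|_*<|\xi|,\qquad|\xi|<\epsilon$$
is invariant. On it, $0.9028\le\xi_{k+1}/\xi_k\le0.91$ and $|\underline y_{k+1}|_*\le0.9025|\underline y_k|_*+K\xi_k^2$. Consequently, for some $\gamma_0>0$,
$$|\underline y_k|+\|\underline x_k\|^2\le Ke^{-\gamma_0k}\|\underline x_k\|,\qquad|\underline x_{k-1,1}-\underline x_{k,1}|\ge K^{-1}\|\underline x_k\|.\tag{15}$$

*Step 3: the residual at $\tau=0$.* Put
$$\omega^q=z_1^q(0)-\underline x_{k,1}+\frac{\mathrm i\,\mu_{11}^q(0)}{\sqrt2\,\rho}\in\mathbb C^2,\qquad\zeta=\frac{2+\mathrm i\sqrt2}3=|\zeta|e^{\mathrm i\psi}.$$
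Since $x_1(0)=\underline x_{k,1}$ in every iteration, (1) and (2) give $\omega^q=\zeta\omega^{q-1}+O(\|\underline x_k\|^2)$. The last value $\omega_k$ of step $k$ therefore satisfies
$$\omega_k=\zeta^{q_k}\big(\underline x_{k-1,1}-\underline x_{k,1}+\omega_{k-1}\big)+O(\|\underline x_k\|^2).\tag{16}$$

The test of agent $1$ bounds $\omega^{q_k}-\omega^{q_k-1}$, so $|\omega_k|\le K(d+\epsilon)\|\underline x_k\|$. By (15) and (16), $|\zeta|^{q_k}\le K(d+\epsilon)$ for $k\ge1$. All these $q_k$ can thus be made larger than any given constant by reducing $d_0$ and $\epsilon$.

By (1) and (3),
$$\rho\operatorname{Re}\omega_k=\delta\mu_{11}(0)=-\delta\mu_{12}(0)-\delta\mu_{13}(0).$$
The last two terms are tested by agents $2$ and $3$, so $|\operatorname{Re}\omega_k|\le K|\underline y_k|$. Take real parts in (16), and use (16) once more to bound $\omega_{k-1}$. With (15), this gives
$$|\zeta|^{q_k}\big(|\cos q_k\psi|-K|\zeta|^{q_{k-1}}\big)\le Ke^{-\gamma_0k},\qquad k\ge2.\tag{17}$$

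*Step 4: accidental cancellation cannot persist.* We use a standard consequence of Baker's theorem [12, Theorem 3.1]. If $\chi$ is algebraic, has modulus one and is not a root of unity, then there is $B$ with $|\chi^l-1|\ge l^{-B}$ for all $l\ge2$.

The number $\chi=e^{2\mathrm i\psi}=(1+2\sqrt2\,\mathrm i)/3$ has minimal polynomial $3X^2-2X+3$, so it is not a root of unity. Hence
$$4|\cos q\psi|\ge|\chi^{2q}-1|\ge(2q)^{-B}.$$

If $K|\zeta|^{q_{k-1}}>\frac12|\cos q_k\psi|$, then $(2q_k)^B\ge|\zeta|^{-q_{k-1}}/(8K)$. Since $q_{k-1}$ is large, this forces $q_k\ge2q_{k-1}$.

Otherwise, (17) gives $|\zeta|^{q_k}(2q_k)^{-B}\le Ke^{-\gamma_0k}$. This forces $q_k\ge\gamma k$ for some $\gamma>0$ and all large $k$.

Thus $q_k\ge\min\{2q_{k-1},\gamma k\}$ for all large $k$, and the claim follows. ∎

Theorem 3 concerns initial states near the origin, not the particular one simulated in [1]. Heuristically, the slow rates $1.007$ and $1.042$ of Appendix A.2 and $|\zeta|=\sqrt{2/3}$ suggest one additional iteration about every six seconds. Growth this slow is easily missed in a short simulation.

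## 6 Conclusions

Linear convergence of ADMM does not keep the iteration number of a local relative stopping criterion bounded. For small tolerances, the number can grow linearly in time, or remain proportional to the size of a strongly connected network. Including neighbors, recent states, iterates or even optimal variables within a fixed radius does not prevent this, because ADMM carries residuals into regions that the optimal solution leaves almost at rest.

On the constructed networks, a threshold based on the global state norm restores a uniform bound. The scheme of [1] already contains a global communication step, in which this norm could be distributed. Criteria with large tolerances and the logarithmic gap in Theorem 2 are not settled here.

## A Appendix

### A.1 Proof of Lemma 1

Ignore the input bounds at first. The local problems are strictly convex. Their solutions are determined by the dynamics, the first formula in (2), $u_i=-b_i\lambda_i$, and
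$$-\dot\lambda_i=-a_i\lambda_i+x_i-\mu_{ii}-\rho(z_i-x_i),\qquad\lambda_i(T)=x_i(T).$$
The adjoint state enters the state equation only with a factor $O(\kappa^2)$. A Neumann series therefore solves these equations, analytically in $\kappa$ on a complex disc independent of $L$.

Let $w_i$ be the sum of the $L^1$-norms of the entries of $p$ used by agent $i$. Then
$$\|\lambda_i\|\le K(|\underline x_i|+w_i),\qquad\|x_i-e^{-a_i\tau}\underline x_i\|+\|g_{ji}\|\le K|\kappa|(|\underline x_i|+w_i).$$
Since degrees are bounded, (1)–(3) give $\|M-M_0\|\le K|\kappa|$ and $\|S\|\le K$. By Minkowski's integral inequality, the same bounds hold in the norm $\sup_\tau|p(\tau)|$ of [1], with the Euclidean norm on states. By (7), the resolvent of $M$ is bounded on $|\zeta|\ge0.9$. Hence $\|M^q\|\le K\,0.9^q$ in both norms, which includes (A6).

The unit cube is invariant under all admissible controls, because $a_i>4\kappa$. The recursion $p^+=Mp+S\underline x_k$ runs from zero through all MPC steps, so $\|p\|\le K$. Thus $\|u\|\le K\kappa<1$, and the input bounds are indeed inactive.

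By convexity, the unique fixed point is the saddle point. The optimal cost is quadratic, and the solutions and feedback laws are linear in their data. This gives (A2)–(A4). With $u=0$,
$$\tfrac{d}{dt}\sum_iV_i+\sum_il_i\le(-\tfrac12+3\kappa)|x|^2\le0,$$
which gives (A1).

For (A5), let $\rho=\frac12$. By (3), the multipliers attached to $z_j$ sum to zero in every iterate and in $p^*$. Write $z$ and $\mu$ for the errors in $z_j$ and $\mu_{jj}$. For $\nu=\nu_j\ge1$, the squared error of this block is at least $z^2+(1+1/\nu)\mu^2$. Its image under $M_0$ has squared norm
$$\frac{(\nu z-2\mu)^2+\nu(\nu+1)(z/2+\mu)^2}{(\nu+1)^2}.$$
For $\nu=1,2,3$, the differences of these two forms are
$$\tfrac18(5z^2+4z\mu+4\mu^2),\qquad\tfrac1{18}(7z^2+4z\mu+7\mu^2),\qquad\tfrac1{12}(3z^2+4\mu^2).$$
All three are positive definite. For $\nu=0$ the image is zero. So $M_0$ contracts the error by a fixed factor below one, and for small $\kappa$ so does $M$. ∎

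### A.2 Proof of Lemma 4

Since $P_2=P_3$, the variables $\phi_1$ and $(\phi_2\pm\phi_3)/\sqrt2$ decouple the linearized OCP. Each satisfies $\ddot\phi=a\dot\phi-b\phi+u$, with running cost proportional to $\frac12(300|x|^2+u^2)$. The optimal trajectories have exponents $\pm\sigma$ and $\pm F$, where $\sigma^2<F^2$ are the roots of
$$X^2-(300+a^2-2b)X+300+b^2=0.$$
The rounded values are:

| $(a,b)$ | $\sigma$ | $F$ | $e^{-\sigma\Delta t}$ | $e^{-F\Delta t}$ |
|---|---|---|---|---|
| $(0.1,\,1)$ | 1.0067 | 17.23 | 0.90423 | 0.178 |
| $(0.01,\,4)$ | 1.0422 | 17.06 | 0.90102 | 0.182 |
| $(0.21,\,4)$ | 1.0421 | 17.06 | 0.90103 | 0.182 |

Split an optimal trajectory as $x=x^-+x^+$ into its decaying and growing parts. Substitution into the optimality conditions gives $\lambda=W(x^--x^+)+Jx$, with
$$W=(\sigma+F)\begin{bmatrix}\sigma F&0\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}ab&\sigma F-b\\\sigma F-b&a\end{bmatrix}.$$
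In all three cases, $\|W^{-1/2}JW^{-1/2}\|\le0.23$. The terminal condition implies $x(T)^\top\lambda(T)\ge0$. In the norm $|x|_W=(x^\top Wx)^{1/2}$, this gives
$$|x^+|_W^2-|x^-|_W^2\le0.23\,(|x^+|_W+|x^-|_W)^2\quad\text{at }\tau=T.$$
Hence $|x^+(T)|_W\le1.6\,|x^-(T)|_W$.

Normalize the mode vectors $(1,-\sigma)$, $(1,-F)$, $(1,\sigma)$ and $(1,F)$ in this norm. Let $c_1,\dots,c_4$ be their coefficients at $\tau=0$. The two growing vectors have inner product $2\sqrt{\sigma F}/(\sigma+F)<0.47$. Therefore
$$\max\{|c_3|e^{3\sigma},\,|c_4|e^{3F}\}\le1.82\,\big(|c_1|e^{-3\sigma}+|c_2|e^{-3F}\big).$$
Thus $c_3$ and $c_4$ are linear functions of $(c_1,c_2)$. The coefficient $\ell$ of $c_1$ in $c_3$ satisfies $|\ell|\le1.82e^{-6}<0.0046$. The other three coefficients contribute less than $10^{-20}$ on $[0,\Delta t]$.

In the basis of decaying vectors, the slow growing vector has first coordinate $h=(F+\sigma)/(F-\sigma)<1.131$. Up to entries below $10^{-18}$, the map $x(0)\mapsto x(\Delta t)$ is lower triangular in this basis. Its diagonal entries are
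$$e^{-\sigma\Delta t}+\frac{2\sinh(\sigma\Delta t)\,h\ell}{1+h\ell}\qquad\text{and}\qquad e^{-F\Delta t}.$$
The fraction has modulus below $0.00115$. The diagonal entries are well separated, so the eigenvalues are real and within $10^{-10}$ of them. The claim follows from the table. ∎
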